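# The least information that offsets a budget deficit in Blotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information the weaker player in a Colonel Blotto game needs in order to force a draw. The battlefield valuations are random, common to both players, nonnegative, and sum to one. Only the weaker player receives a signal, and its budget falls short of its opponent's by a fraction $\Delta$. We minimize the mutual information of the signal over all signals and all valuation distributions with a given mean. On two battlefields of equal mean value, the minimum is exactly $-\log\cos\frac{\pi}{q+1}$, where $q=\lfloor 1/\Delta\rfloor$. We also solve the two-battlefield game for every prior. On more battlefields, we find the exact minimum under an explicit bound on the largest mean valuation. Finally, we determine its order as $\Delta\to0$ for every fixed mean. It is asymptotic to $3\Delta^2/2$ if each battlefield carries less than half of the mean value, and to $\pi^2\Delta^2/2$ on two equal battlefields. It is of order $\Delta$ if one of three or more battlefields carries exactly half. No signal suffices if one carries more than half.

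## I. Introduction

A competitor with fewer resources can hope to make up the difference by knowing where they matter. The Colonel Blotto game is a natural setting in which to measure this trade. Two players divide fixed budgets among battlefields, and each battlefield goes to the larger allocation. The goal of this paper is to find the smallest amount of information about the battlefield valuations that cancels a given disadvantage in budget.

Under complete information, Gross and Wagner [1] solved the game on two battlefields, and Roberson [2] solved it on three or more battlefields of equal value. Much later work concerns the General Lotto game, in which budgets bind only in expectation [3], [4]. See [5] for a recent survey. Models with incomplete information include privately drawn valuations [6], [7] and private budgets [8]. Brethouwer, van Ginkel and Lindelauf [9] weigh information against strength when the information concerns the opponent's allocation.

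The closest work is that of Paarporn, Chandan, Alizadeh and Marden [10], whose model we adopt. There the weaker player observes the valuations and the stronger player knows only their distribution. They solve a two-battlefield Blotto game with two equally likely mirror-image states, leaving general priors open, and a cyclic three-battlefield Lotto game. In their Blotto game the informed player always loses, while in their Lotto game it can win. They also compute how much budget a player would pay for their particular signal. To our knowledge, the reverse question has not been asked: given the budgets, what is the least informative signal that forces a draw?

We call the mutual information of this signal the *price of a draw* (Section III). On two battlefields, we find the equilibrium payoff for every prior. When the two mean valuations are equal, we find the exact price and the unique prior that attains it (Section IV). On more battlefields, we find the exact price when no mean valuation is too large, and we classify its order for small deficits (Section V).

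The answer depends on the mean valuations in an unexpected way. For two equal battlefields the price is about $\pi^2\Delta^2/2$. Splitting one of them in half raises it to order $\Delta$. Splitting the other as well lowers it to about $3\Delta^2/2$. The change of order is caused by the hard budget constraint and does not occur in the Lotto game.

Our proofs borrow three ideas. The equally spaced allocations on two battlefields come from [1], [10]. Optimal signals under an entropy cost are exponential tilts, as is familiar from rational inattention [11], [12]. We meet the hard budget constraint through joint mixability [13], which was applied to complete-information Blotto games in [14].

## II. Model

Players $I$ and $U$ simultaneously choose allocations $x,y\in\mathbb R^n_+$ over $n\ge2$ battlefields. We scale the budgets so that $U$ has $1$ and $I$ has $\gamma=1-\Delta\in(0,1)$. Battlefield $j$ is worth $v_j\ge0$ to both players, and $\sum_jv_j=1$. The *share* of player $I$ is

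$$\sum_{j=1}^n v_j\Big(\mathbf 1\{x_j>y_j\}+\tfrac12\mathbf 1\{x_j=y_j\}\Big),$$

and $U$ receives the rest. An expected share $W$ corresponds to the payoff $2W-1$ in [10].

### A. The Colonel Blotto game

Mixed strategies must satisfy $\sum_jx_j=\gamma$ and $\sum_jy_j=1$ with probability one. This is the game we mean unless stated otherwise.

### B. The General Lotto game

Mixed strategies need only satisfy $\mathbb E\sum_jx_j=\gamma$ and $\mathbb E\sum_jy_j=1$.

## III. Asymmetric information and the price of a draw

The vector $v$ is drawn from a commonly known prior $\mu$, a Borel probability measure on the simplex. Its mean is $w=\mathbb Ev$, and we assume that every $w_j>0$. Player $I$ observes $v$ and player $U$ does not. A strategy of $I$ is therefore a joint law of $(v,x)$ in which $v$ has law $\mu$ and the budget constraint holds conditionally on $v$. Unlike [10], we allow zero valuations and infinitely many states.

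Player $I$ *secures* $W$ if it has a strategy with expected share at least $W$ against every strategy of $U$. If $U$ also has a strategy that holds $I$ to at most $W$, the two strategies form a Bayes–Nash equilibrium, and $W$ is the *equilibrium share*.

We measure the information of player $I$, in nats, by

$$\mathcal I(\mu)=\mathbb E\,D(v\|w),\qquad D(v\|w)=\sum_jv_j\log\frac{v_j}{w_j}.$$

The least information needed to secure $W$ is

$$K(w,\gamma,W)=\inf\{\mathcal I(\mu):\ \mu\text{ has mean }w\text{ and }I\text{ secures }W\},$$

with $\inf\emptyset=\infty$. The **price of a draw** is $K(w,\gamma)=K(w,\gamma,\frac12)$. We write $K^{\rm GL}$ for the same quantities in the Lotto game.

This definition covers noisy signals. Suppose the true valuations are $\tilde v$ and $I$ observes a signal $\omega$. Shares are linear in the valuations, so the game is the one above with $v=\mathbb E[\tilde v\mid\omega]$. Draw a battlefield $J$ with probabilities $\tilde v$. Then $\mathcal I(\mu)$ is the mutual information between $\omega$ and $J$. By data processing [15], it is at most the mutual information between $\omega$ and $\tilde v$. Equality holds when all the value always lies on a single hidden battlefield, and every $\mu$ arises from such a model. Hence $K$ is the least mutual information over all signals and all valuation distributions with mean $w$.

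## IV. Results on two battlefields

We first record an obstruction that holds for every $n$. The argument is that of [10, Proposition 1].

**Proposition 1.** *Player $I$ cannot secure more than $1-\max_jw_j$. In particular, $K(w,\gamma)=\infty$ if some $w_j>\frac12$.*

*Proof.* Player $U$ puts its whole budget on a battlefield of largest mean value. ∎

On two battlefields, then, a draw is the best possible outcome for $I$, and it requires $w=(\frac12,\frac12)$. Throughout this section, $n=2$ and $q=\lfloor1/\Delta\rfloor$.

### A. The equilibrium share for an arbitrary prior

Let $\nu:(0,1)\to[0,1]$ be the nondecreasing quantile function of $v_1$. For $a\ge0$, define

$$t(a)=\max\Big\{t\in[0,1]:\int_0^t\nu\le a\Big\},\qquad L(a)=\int_0^{t(a)}(1-\nu).$$

The function $L$ is a Lorenz curve. It gives the most value on battlefield 2 that an event can carry while carrying at most $a$ on battlefield 1. It is continuous and nondecreasing.

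**Theorem 1.** *For $\varepsilon\ge0$, set $\alpha_1=\varepsilon$ and $\alpha_{k+1}=\varepsilon+L(\alpha_k)$. Let $\varepsilon^*$ be the least $\varepsilon\ge0$ for which $\alpha_q\ge w_1$. The two-battlefield game has an equilibrium, and its equilibrium share is $W^*=w_1-\varepsilon^*$.*

The proof is in the Appendix. The case left open in [10] now has a closed form.

**Corollary 1.** *Let $\bar v>\underline v>0$ sum to one. Suppose $v=(\bar v,\underline v)$ with probability $p\in(0,1)$, and $v=(\underline v,\bar v)$ otherwise. Put $c=\bar v/\underline v$ and $\sigma_r=c+\dots+c^r$, with $\sigma_0=0$. Then*

$$W^*=\min_{0\le r\le q-1}\frac{w_1\sigma_r+w_2\sigma_{q-1-r}}{1+\sigma_r+\sigma_{q-1-r}}.$$

*Proof.* On $[0,\infty)$, the function $L$ is at most each of the increasing affine maps $ca$ and $w_2-(w_1-a)/c$. On $[0,w_1]$ it equals the first up to a breakpoint and the second afterwards. Since $L(0)=0$, we have $\varepsilon^*>0$, and so $\alpha_q=w_1$ at $\varepsilon^*$.

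In the recursion, replace $L$ by the first map for $r$ steps and by the second for the remaining $q-1-r$ steps. The last term becomes an increasing affine function of $\varepsilon$ that dominates $\alpha_q$. It therefore reaches $w_1$ at some $\varepsilon_r\le\varepsilon^*$. Equality holds for some $r$, because at $\varepsilon^*$ the $\alpha_k$ increase and lie in $[0,w_1]$.

Compute term $r+1$ of the modified recursion forwards from the first term and backwards from the last. This gives

$$\varepsilon_r(1+\sigma_r)=w_1-(\varepsilon_r+w_2-w_1)\,\sigma_{q-1-r}.$$

Solving for $w_1-\varepsilon_r$ gives the stated ratio. ∎

At $p=\frac12$ the minimum is attained at $r=\lfloor(q-1)/2\rfloor$, and we recover [10, Theorem 1].

### B. The least informative prior

For $q\ge2$ and $0<\varphi\le\frac{\pi}{q+1}$, set

$$z_k=\cos\Big(\big(k-\tfrac{q+1}2\big)\varphi\Big)\quad(0\le k\le q+1),\qquad N=\sum_{k=1}^qz_k^2,\qquad \varepsilon(\varphi)=\frac{z_0z_1}{2N\cos\varphi}.$$

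Let $\mu_\varphi$ be the prior with states $i=1,\dots,q$, where state $i$ has probability $z_i^2/N$ and valuations

$$\theta(i)=\frac{(z_{i-1},\,z_{i+1})}{2z_i\cos\varphi}.$$

These sum to one because $z_{i-1}+z_{i+1}=2z_i\cos\varphi$. By symmetry, $\mu_\varphi$ has mean $(\frac12,\frac12)$.

**Theorem 2.** *Let $w=(\frac12,\frac12)$ and $\gamma\in[\frac12,1)$. Then*

$$K(w,\gamma)=-\log\cos\frac{\pi}{q+1}.\tag{1}$$

*More generally, for $0<\varphi\le\frac\pi{q+1}$,*

$$K\big(w,\gamma,\tfrac12-\varepsilon(\varphi)\big)=-\log\cos\varphi-2\varepsilon(\varphi)\log\frac{z_1}{z_0},\tag{2}$$

*where the last term is read as zero when $z_0=0$. The unique prior attaining (2) is $\mu_\varphi$.*

The proof is in the Appendix. As $\varphi$ runs over its range, the share $\frac12-\varepsilon(\varphi)$ moves continuously from $\frac12-\frac1{2q}$, the share without information, to $\frac12$. Thus (2) describes the whole trade-off. For $\gamma<\frac12$, player $U$ wins both battlefields by splitting its budget evenly.

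A draw costs one bit for $\gamma\in[\frac12,\frac23)$ and exactly half a bit for $\gamma\in[\frac23,\frac34)$. The optimal prior gives state $i$ probability proportional to $\sin^2\frac{i\pi}{q+1}$. Its two extreme states each have a worthless battlefield. Such states are unavoidable, since positive valuations give $L(0)=0$ and hence $\varepsilon^*>0$ in Theorem 1. For every share below $\frac12$ in (2), the optimal prior has positive valuations, as [10] assumes.

The number $\log(2\cos\frac\pi{q+1})$ is known in coding theory as the maximal entropy of a $\pm1$ walk confined to $q$ sites [16]. It appears here because making $U$ indifferent between neighboring allocations is the balance equation of such a walk.

## V. Results on three or more battlefields

In this section and the next, we order the battlefields so that $w_1\ge\dots\ge w_n$.

### A. Main results: the price of a draw

Define

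$$Z(\beta)=1-\gamma+\gamma\,\frac{e^\beta-1}{\beta}.$$

This is $\mathbb Ee^{\beta R}$, where $R$ is zero with probability $1-\gamma$ and is otherwise uniform on $[0,1]$. Hence $Z'/Z$ increases strictly from $\gamma/2$ to $1$ on $(0,\infty)$.

**Theorem 3.** *Let $W\in(\gamma/2,1)$, and let $\beta>0$ solve $Z'(\beta)/Z(\beta)=W$. If*

$$w_1\le\gamma\Big(\frac1\beta-\frac1{e^\beta-1}\Big),\tag{3}$$

*then*

$$K(w,\gamma,W)=K^{\rm GL}(w,\gamma,W)=\beta W-\log Z(\beta).$$

*Both infima are attained by one prior, whose equilibrium share is $W$ in both games.*

Under (3), the price depends on neither the number of battlefields nor their mean values. For example, $\gamma=0.8$ and $W=\frac12$ give $\beta\approx0.925$, and the right side of (3) is about $0.339$. A draw on three or more equal battlefields then costs about $0.067$ bits. On two equal battlefields it costs about $0.21$ bits.

The right side of (3) is always below $\frac12$. The next result treats the boundary between Theorem 3 and Proposition 1. Write $H(w)=-\sum_jw_j\log w_j$ and $\|w\|^2=\sum_jw_j^2$.

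**Theorem 4.** *Let $n\ge3$ and $w_1=\frac12$. For every $\Delta\in(0,1)$,*

$$K(w,\gamma)\ge\big(\tfrac12-\|w\|^2\big)\Delta,$$

*and the coefficient is positive. If $\Delta<1/n$ and $\Delta\le1-2w_2$, then also*

$$K(w,\gamma)\le nH(w)\,\Delta .$$

Both theorems are proved in Section VI.

### B. The exchange rate between information and strength

Together, these results cover every mean vector when the deficit is small.

**Corollary 2.** *Fix $w$ and let $\Delta\to0$. Then*

$$K(w,1-\Delta)=\begin{cases}\frac32\Delta^2+O(\Delta^3),& w_1<\frac12,\\[2pt] \frac{\pi^2}2\Delta^2+O(\Delta^3),& w_1=\frac12,\ n=2,\\[2pt] \Theta(\Delta),& w_1=\frac12,\ n\ge3,\\[2pt] \infty,& w_1>\frac12.\end{cases}$$

*Proof.* For $W=\frac12$, the equation $2Z'=Z$ reads

$$\sum_{k\ge1}\frac{k\beta^k}{(k+2)!}=\frac\Delta\gamma,$$

so $\beta=6\Delta+O(\Delta^2)$. The right side of (3) tends to $\frac12$, and Theorem 3 applies for small $\Delta$ whenever $w_1<\frac12$. The variable $R$ has mean $\gamma/2$ and variance $\frac1{12}+O(\Delta)$. Therefore

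$$\frac\beta2-\log Z(\beta)=\frac{\Delta\beta}2-\frac{\beta^2}{24}+O(\Delta^3)=\frac32\Delta^2+O(\Delta^3).$$

The second case follows from (1) and $q+1=1/\Delta+O(1)$. The last two are Theorem 4 and Proposition 1. ∎

The last two regimes disappear when budgets bind only in expectation.

**Proposition 2.** *For every $n\ge2$, every $w$, and every $\Delta\le w_2^2/2$, we have $K^{\rm GL}(w,\gamma)\le2\Delta^2/w_2^3$.*

*Proof.* Put $\delta=\Delta/w_2$ and $c=w_2/4$. Let $s_1=\pm1$ be a fair sign, and let $s_2=-s_1$. For $j=1,2$, set $v_j=w_j+s_j\delta$, which is at least $2c$. Given $s_1$, draw $x_j$ uniformly from $[w_j,2w_j]$ with probability $\frac12+cs_j/v_j$, and uniformly from $[0,w_j]$ otherwise. For $j\ge3$, set $v_j=w_j$ and draw $x_j$ uniformly from $[0,2w_j]$.

In either state, the expected expenditure is

$$1-c\delta\Big(\frac1{v_1}+\frac1{v_2}\Big)\le1-4c\delta=\gamma .$$

Any remainder can be spent without harm. For all $j$ and $y_j\geq 0$, we have $\mathbb E[v_j\mathbf 1\{x_j\le y_j\}]\le y_j/2$, so $U$ obtains at most $\frac12$. Finally, $D(v\|w)\le\sum_j(v_j-w_j)^2/w_j\le2\delta^2/w_2$. ∎

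## VI. Proofs of Theorems 3 and 4

### A. Two tools

The first tool is the Gibbs inequality, a form of the nonnegativity of relative entropy [15]. For probability vectors $v,w$ and real numbers $g_j$,

$$\sum_jv_jg_j\le D(v\|w)+\log\sum_jw_je^{g_j}.\tag{4}$$

It remains valid with $g_j=-\infty$ where $v_j=0$, if such products are read as zero.

The second is a theorem of Wang and Wang [13, Theorem 3.2], which we use in the following form. Suppose $n$ distributions have nonincreasing densities on their supports $[0,b_j]$, and their means sum to $M\ge\max_jb_j$. Then there are random variables with these distributions whose sum equals $M$ almost surely.

The conclusion persists if the distributions also have atoms at zero. To see this, spread each atom uniformly over $[0,\eta]$. The densities remain nonincreasing and the means increase, so the theorem applies. A subsequential weak limit as $\eta\to0$ gives the required coupling.

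### B. Proof of Theorem 3

Put $m=(e^\beta-1)/\beta-1$, so that $Z:=Z(\beta)=1+m\gamma$. Let $b_j=w_j(e^\beta-1)/m$. Condition (3) says exactly that $\max_jb_j\le\gamma$.

*Lower bound.* Consider the distribution functions

$$G_j(t)=\min\Big\{1,\ \frac1\beta\log\Big(1+\frac{mt}{w_j}\Big)\Big\},\qquad t\ge0.$$

Here $G_j$ is the law of $w_j(e^{\beta T}-1)/m$ with $T$ uniform on $[0,1]$. It has a decreasing density on $[0,b_j]$ and mean $w_j$. Since $\max_jb_j\le1$, player $U$ has a Blotto strategy with these marginals.

Fix any prior $\mu$ with mean $w$ and any Blotto or Lotto strategy of $I$. Its expected share against this strategy of $U$ is $S=\mathbb E\sum_jv_jG_j(x_j)$. Apply (4) with $g_j=\beta G_j(x_j)$, and then Jensen's inequality:

$$\beta S\le\mathcal I(\mu)+\mathbb E\log\Big(1+m\sum_jx_j\Big)\le\mathcal I(\mu)+\log Z.\tag{5}$$

Thus securing $W$ requires $\mathcal I(\mu)\ge\beta W-\log Z$.

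*Upper bound.* Let $x_j=w_j(e^{\beta R_j}-1)/m$, where each $R_j$ has the law of $R$. Then $x_j$ has an atom at zero, a decreasing density on $(0,b_j]$, and mean $\gamma w_j$. Since $\max_jb_j\le\gamma$, we can couple these variables so that $\sum_jx_j=\gamma$. Define

$$v_j=\frac{w_j+mx_j}{Z}=\frac{w_je^{\beta R_j}}Z .$$

The valuations sum to one and have mean $w$. The allocation $x$ is a function of $v$, so it is a Blotto strategy for the resulting prior $\mu$. Moreover,

$$\mathcal I(\mu)=\frac{\mathbb E\big[e^{\beta R}(\beta R-\log Z)\big]}Z=\beta W-\log Z .$$

For $r\in[0,1]$, we have $\mathbb E[e^{\beta R}\mathbf 1\{R\le r\}]=1-\gamma+\gamma(e^{\beta r}-1)/\beta$. Hence, for every $y_j\ge0$,

$$\mathbb E\big[v_j\mathbf 1\{x_j\le y_j\}\big]\le\frac{(1-\gamma)w_j+\gamma my_j/\beta}{Z}.$$

Sum over $j$. Even if $U$ is awarded all ties, every Blotto or Lotto strategy of $U$ leaves $I$ at least

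$$1-\frac{1-\gamma+\gamma m/\beta}Z=\frac\gamma Z\Big(\frac{e^\beta}\beta-\frac{e^\beta-1}{\beta^2}\Big)=\frac{Z'(\beta)}{Z(\beta)}=W.$$

By (5), player $U$ holds $I$ to $W$ under this prior, so the two strategies form an equilibrium. ∎

*Remark.* This prior has infinitely many states. If (3) is strict, the infimum is unchanged when we allow only finitely many states with positive valuations. Take the prior for a slightly larger $\beta$, partition the simplex into finitely many cells of $\ell_1$-diameter at most $\eta$, and replace $v$ by its conditional mean on its cell. Every share changes by at most $\eta$, and $\mathcal I$ does not increase, by convexity.

### C. Proof of Theorem 4

Put $u_j=2w_j$ for $j\ge2$, so that $\sum_{j\ge2}u_j=1$. Since $n\ge3$, some $w_j$ is below $\frac12$, and hence $\|w\|^2<\frac12$.

*Lower bound.* Suppose $(v,x)$ secures $\frac12$. Let $s=\sum_{j\ge2}x_j$, so that $1-x_1=s+\Delta$. For $j\ge2$ and $t\in(0,1)$, player $U$ may put $t$ on battlefield $j$ and $1-t$ on battlefield 1. Its share is at most $\frac12=\mathbb Ev_1$, which gives

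$$\mathbb E\big[v_j\mathbf 1\{x_j<t\}\big]\le\mathbb E\big[v_1\mathbf 1\{s+\Delta\le t\}\big].$$

Integrate over $(0,1)$ against $dt/t^2$. By Tonelli's theorem,

$$\mathbb E\Big[v_j\Big(\frac1{x_j}-1\Big)\Big]\le\mathbb E\Big[v_1\Big(\frac1{s+\Delta}-1\Big)\Big]<\infty.$$

In particular, $v_j=0$ almost surely on $\{x_j=0\}$. Multiplying by $u_j$ and summing over $j\ge2$ yields

$$\mathbb E\Big[\frac{v_1}{s+\Delta}-\sum_{j\ge2}\frac{u_jv_j}{x_j}\Big]\ge\frac12-\sum_{j\ge2}u_jw_j=1-2\|w\|^2.\tag{6}$$

Now put $C=\Delta/2$, $g_1=C/(s+2C)$, and $g_j=-Cu_j/x_j$ for $j\ge2$. The inequality $e^t\le1/(1-t)$ on $[0,1)$ gives

$$e^{g_1}\le\frac{s+2C}{s+C}.$$

The inequality $e^{-t}\le1/(1+t)$ for $t\ge0$, together with the concavity of $a\mapsto a/(a+C)$, gives

$$\sum_{j\ge2}u_je^{g_j}\le\sum_{j\ge2}u_j\,\frac{x_j/u_j}{x_j/u_j+C}\le\frac s{s+C}.$$

The two right sides add up to $2$, so $\sum_{j=1}^nw_je^{g_j}\le1$. By (4) and (6),

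$$\mathcal I(\mu)\ge\mathbb E\sum_jv_jg_j\ge C\big(1-2\|w\|^2\big)=\big(\tfrac12-\|w\|^2\big)\Delta .$$

*Upper bound.* Let $\ell=1-n\Delta>0$, and let $e_j$ be the $j$th unit vector. Define the prior and the strategy as follows.

- For each $j$, with probability $n\Delta w_j$ the valuations are $e_j$, and $I$ plays $\gamma e_j$.
- With probability $\ell$ the valuations are $w$. Player $I$ then draws $T$ uniformly from $[0,1]$ and plays $x_1=\ell(1-T)$ and $x_j=\Delta+\ell u_jT$ for $j\ge2$.

The prior has mean $w$ and information $n\Delta H(w)$, and every allocation sums to $\gamma$.

Fix an allocation $y$ of $U$. In the state $w$, each $x_j$ is uniform on an interval of length $2w_j\ell$. This state therefore contributes at most $y_j/2$ to the expected share of $U$ on battlefield $j$. If every $y_j<\gamma$, then $U$ wins nothing of value in the other states, and its share is at most $\frac12$.

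Suppose instead that $y_k\ge\gamma$ for some $k$. Then $U$ obtains at most $w_k$ on battlefield $k$, and its other allocations are at most $\Delta<\gamma$. It obtains nothing on any battlefield $j\notin\{1,k\}$, because $x_j>\Delta$ almost surely when $v_j>0$. If $k=1$, its share is thus at most $\frac12$. If $k\ne1$, its share is at most $w_k+\Delta/2\le\frac12$. ∎

## VII. Conclusion

We studied how much information about the valuations a weaker Blotto player needs in order to draw against an uninformed opponent. The price is exact on two battlefields, and on more battlefields under condition (3). Its order for small deficits is determined for every fixed mean vector. When one of three or more battlefields carries exactly half of the mean value, the stronger player can pair it with any single small battlefield. Guarding against all such attacks makes the price linear in the deficit.

We have not determined the sharp constant in Theorem 4, or the exact price when $w_1<\frac12$ but (3) fails. The corresponding question when both players receive signals is also left open.

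## Appendix

We first reduce the two-battlefield game to one with $q$ actions for each player. A *rule* is a random index $i\in\{1,\dots,q\}$, jointly distributed with $v$. For $k=1,\dots,q$, set

$$W_k=\mathbb E\big[v_1\mathbf 1\{i>k\}+v_2\mathbf 1\{i<k\}\big].$$

**Lemma 1.** *(a) For every rule, $I$ has a strategy that secures $\min_kW_k$.*

*(b) Player $U$ has allocations $y^1,\dots,y^q$ with the following property. For every strategy of $I$ there is a rule such that, for each $k$, the expected share against $y^k$ is at most $W_k$.*

*Proof.* Identify an allocation with the amount sent to battlefield 1. Player $I$ wins battlefield 1 if $x>y$, and battlefield 2 if $x<y-\Delta$. By the definition of $q$, we have $(q-1)\Delta\le\gamma<q\Delta$.

(a) Let $I$ play $x=(i-1)\Delta$. Its expected share is $W_k$ if $(k-1)\Delta<y<k\Delta$ with $1\le k\le q$. It is $\frac12(W_k+W_{k+1})$ if $y=k\Delta$ with $1\le k<q$. It is at least $W_1$ if $y=0$, and at least $W_q$ if $y\ge q\Delta$.

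(b) Put $h=\gamma/q<\Delta$ and $y^k=kh+(\Delta-h)/2\in[0,1]$. Given $x$, let $i$ be the least index with $x\in[(i-1)h,ih]$. If $i\le k$, then $x<y^k$, so $I$ loses battlefield 1. If $i\ge k$, then $x\ge(k-1)h>y^k-\Delta$, so $I$ loses battlefield 2. ∎

**Proof of Theorem 1.** For a rule, put $A_k=\mathbb E[v_1\mathbf 1\{i\le k\}]$ and $B_k=\mathbb E[v_2\mathbf 1\{i\le k\}]$. Then $B_0=0$, $A_q=w_1$, and

$$W_k=w_1-A_k+B_{k-1}.$$

Let $t=\Pr(i\le k)$. Then $A_k\ge\int_0^t\nu$, so $t\le t(A_k)$ and

$$B_k=t-A_k\le\int_0^t(1-\nu)\le L(A_k).$$

Write $\min_kW_k=w_1-\varepsilon$. Then $\varepsilon\ge A_1\ge0$, and $A_{k+1}\le\varepsilon+B_k\le\varepsilon+L(A_k)$. By induction, $A_k\le\alpha_k$ for all $k$. Hence $\alpha_q\ge w_1$, and so $\varepsilon\ge\varepsilon^*$.

Conversely, take $\varepsilon=\varepsilon^*$. The $\alpha_k$ are nondecreasing, and $t(\alpha_q)=1$. Represent $v_1$ as $\nu(T)$ with $T$ uniform on $(0,1)$, and let $i$ be the least $k$ with $T\le t(\alpha_k)$. Then $A_k\le\alpha_k$ and $B_k=L(\alpha_k)$ for $k\ge1$, so every $W_k\ge W^*$. By Lemma 1(a), player $I$ secures $W^*$.

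The vectors $(W_1,\dots,W_q)$ of all rules form a convex set. We have shown that it is disjoint from the open orthant in which every coordinate exceeds $W^*$. A separating hyperplane gives a probability vector $\rho$ with $\sum_k\rho_kW_k\le W^*$ for every rule. By Lemma 1(b), playing $y^k$ with probability $\rho_k$ holds $I$ to $W^*$. ∎

**Proof of Theorem 2.** By Lemma 1, player $I$ secures $W$ if and only if some rule has $W_k\ge W$ for all $k$. Write $\varphi_q=\pi/(q+1)$.

*An identity.* First let $\varphi<\varphi_q$, so that $z_0,\dots,z_{q+1}$ are positive. Put $h_k=\log(z_{k-1}/z_k)$ for $1\le k\le q+1$, and $\lambda_k=h_{k+1}-h_k$ for $1\le k\le q$. Since $z_k^2-z_{k-1}z_{k+1}=\sin^2\varphi$,

$$\lambda_k=-\log\Big(1-\frac{\sin^2\varphi}{z_k^2}\Big)\ge\sin^2\varphi>0.$$

By symmetry, $h_{q+1}=-h_1$. Therefore $\sum_k\lambda_k=-2h_1=2\log(z_1/z_0)$, and

$$h_i=h_1+\sum_{k<i}\lambda_k,\qquad -h_{i+1}=h_1+\sum_{k>i}\lambda_k .$$

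From the definition of $\theta(i)$,

$$D(v\|w)=D\big(v\|\theta(i)\big)+v_1h_i-v_2h_{i+1}-\log\cos\varphi .$$

Taking expectations, we obtain, for every prior with mean $(\frac12,\frac12)$ and every rule,

$$\mathcal I(\mu)=-\log\cos\varphi+\sum_{k=1}^q\lambda_k\Big(W_k-\frac12\Big)+\mathbb E\,D\big(v\|\theta(i)\big).\tag{7}$$

*Lower bound.* If every $W_k\ge\frac12-\varepsilon(\varphi)$, then (7) shows that $\mathcal I(\mu)$ is at least the right side of (2). If every $W_k\ge\frac12$, then (7) gives $\mathcal I(\mu)\ge-\log\cos\varphi$ for all $\varphi<\varphi_q$, and hence also for $\varphi=\varphi_q$.

*Attainment.* Let $\varphi\le\varphi_q$. Suppose $v=\theta(i)$ almost surely, and write $p_k=\Pr(i=k)$. For $1\le k<q$,

$$W_{k+1}-W_k=p_k\theta_2(k)-p_{k+1}\theta_1(k+1)=\frac{z_kz_{k+1}}{2\cos\varphi}\Big(\frac{p_k}{z_k^2}-\frac{p_{k+1}}{z_{k+1}^2}\Big).\tag{8}$$

Under $\mu_\varphi$, take $i$ to be the state. By (8), every $W_k$ equals

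$$W_1=\tfrac12-p_1\theta_1(1)=\tfrac12-\varepsilon(\varphi).$$

For $\varphi<\varphi_q$, identity (7) then shows that $\mathcal I(\mu_\varphi)$ equals the right side of (2). This extends to $\varphi_q$ by continuity, since $z_0\log z_0\to0$. As $\varepsilon(\varphi_q)=0$, we obtain (1).

*Uniqueness.* Suppose a prior and a rule attain (2). If $\varphi<\varphi_q$, then (7) forces all $W_k$ to equal $\frac12-\varepsilon(\varphi)$ and forces $v=\theta(i)$ almost surely.

If $\varphi=\varphi_q$, apply (7) with a parameter increasing to $\varphi_q$. Its last two terms are nonnegative and tend to zero. The $\lambda_k$ stay bounded away from zero, so every $W_k=\frac12$. Pinsker's inequality [15] and the continuity of $\theta(i)$ in the parameter again give $v=\theta(i)$ almost surely.

In both cases, (8) forces $p_k=z_k^2/N$. Hence $\mu=\mu_\varphi$. ∎
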